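# Cover Times Determine the Accuracy of Differentially Private Graph Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph diffusions such as personalized PageRank (PPR) reveal edges of the underlying network. Existing private versions cap the mass at each node in proportion to its degree, and then add noise calibrated to the contraction factor $\beta$. This noise is the same on every graph, and it diverges as the teleport probability $1-\beta$ vanishes. We ask which property of the *graph* determines how accurately the thresholded diffusion can be released, and show that it is the cover time. We give a pure $\epsilon$-edge-private mechanism whose degree-normalized maximum error on every $m$-edge graph is $O(t_{\rm cov}/(\epsilon m))$, where $t_{\rm cov}$ is the cover time of the teleporting walk. Up to a constant this is never worse than output perturbation, and on expanders it is better by a factor of order $\min\{1/(1-\beta),n\}$. We prove a matching local minimax lower bound around any graph whose edges are replicated many times, provided the threshold does not bind and the scores have constant spread. Both proofs pass through the Gaussian free field.

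## 1 Introduction

Graph diffusion is a basic tool for ranking and local clustering [3], and its output can be used to reconstruct private links [4]. Two mechanisms protect PPR with edge-level differential privacy (DP). Epasto et al. [2] limit the flow through each edge and perturb the result. Wei, Chien and Li [1] apply a degree-based threshold, inject Laplace noise at every step, and analyze the process through privacy amplification by iteration (PABI). Without noise, both lead to the same *thresholded diffusion*.

Both analyses rest on $\ell_1$ contraction. An edge distorts one step by $O(\eta)$, where $\eta$ is the threshold, so the distance between adjacent diffusions is tracked up to $O(\eta/(1-\beta))$. The resulting guarantees do not distinguish an expander from a path. They also do not say how much of the noise is necessary on a given network.

This work characterizes the necessary error. The degree-based threshold makes the diffusion the minimizer of a Dirichlet energy over a box that does not depend on the private edges. We sample Gibbs measures of this energy while moving the thresholds inward. The resulting error is $O(\Gamma/\epsilon)$, where $\sqrt\Gamma$ is the expected maximum of the Gaussian free field (Theorem 1). By a theorem of Ding, Lee and Peres [8], $\Gamma$ is the cover time per edge, up to constants. The mechanism needs no prior knowledge of the graph. For the converse, we show that a more accurate private mechanism would denoise a free field too well (Theorem 2).

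### 1.1 More Related Works

PABI is due to Feldman et al. [5], and Altschuler and Talwar [6] derived convergent privacy bounds from it. After [1], Zheng et al. [7] gave a convergent analysis of Gaussian noise in contractive message passing, with variance of order $1/(1-\beta)$. Epasto et al. [2] bound the worst-case sensitivity from both sides in terms of the minimum degree, for fixed $\beta$. Liu et al. [9] estimate cover times privately, so there the cover time is the released statistic. We know of no earlier characterization of the optimal error by the geometry of the input graph.

Several of our tools are borrowed. The exponential mechanism [10] has been combined with localization in private optimization [11, 12] and covariance estimation [13]. Gopi et al. [14] analyze it through Lipschitz differences of losses, and Gaussian width appears in private optimization in [15]. The exchange step in Lemma 3 is translation submodularity [16]. The comparison in Lemma 5 follows the study of entropic repulsion [17]. Our lower bound uses a reduction to input-independent noise, as in [18], followed by the posterior-mean computation behind Tweedie's formula [19] in place of a packing argument [20].

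## 2 Preliminaries

Graphs are undirected, have a public node set $V$ of size $n$, and have no loops or isolated nodes. Parallel edges are allowed. We write $A$ for the adjacency matrix, $D=\operatorname{diag}(d)$ for the degree matrix, $m$ for the number of edges, and $W=\frac12(I+AD^{-1})$. The symbols $\lesssim$ and $\asymp$ hide universal constants. The law $\mathrm{Lap}(\sigma)$ has density proportional to $e^{-|t|/\sigma}$.

**Graph Diffusion.** Fix $\beta\in[\frac12,1)$, a stochastic seed vector $s$, and a threshold $\eta>0$. Let $f$ clip coordinate $v$ to $[0,\eta\bar u_vd_v]$, where $\bar u_v=1$ by default. The *thresholded diffusion* is the unique fixed point of the $\ell_1$ contraction
$$x=f\big(\beta Wx+(1-\beta)s\big).\tag{1}$$
It equals the PPR vector $p$ whenever $f(p)=p$. We call $u_v=x_v/(\eta d_v)$ the *score* of $v$.

**Personalization.** In the personalized setting of [1, 2], $s=e_{v_0}$, the edges at $v_0$ are unprotected, and $\bar u_{v_0}$ may be any public positive number. We put $V_0=V\setminus\{v_0\}$ in this setting and $V_0=V$ otherwise.

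**Definition 1 (Edge-level DP).** Two graphs are adjacent if they differ in one edge with both ends in $V_0$. A mechanism $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(G)\in O]\le e^\epsilon\Pr[\mathcal A(G')\in O]+\delta$ for all adjacent $G,G'$ and all events $O$. It is $\epsilon$-DP if $\delta=0$.

An $\epsilon$-DP mechanism satisfies the $(\alpha,\epsilon)$ Rényi guarantee used in [1] at every order $\alpha$.

**Accuracy.** For a public nonempty target set $S\subseteq V_0$, the error of an estimate $\hat x$ is
$$\operatorname{err}(\hat x,G)=\max_{v\in S}\frac{|\hat x_v-x_v|}{\eta d_v}.$$
This is the degree-normalized error used in local clustering [3], in units of the threshold. The zero vector has error at most $1$. One may take $S=V_0$, or a list of candidates to be ranked.

## 3 Methodology

### 3.1 Preliminaries: Energy, Free Field and Cover Time

Define
$$M=D-\tfrac\beta2(D+A)=\tfrac\beta2(D-A)+(1-\beta)D,\qquad b=\tfrac{1-\beta}{\eta}s,\qquad J_G(z)=\tfrac12z^\top Mz-b^\top z.$$
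In terms of scores, (1) says that $u$ is the coordinatewise clipping of $u-D^{-1}\nabla J_G(u)$ to the box $\mathcal B=\prod_v[0,\bar u_v]$. These are the optimality conditions for
$$u=\arg\min_{z\in\mathcal B}J_G(z).\tag{2}$$

Let $G_\beta$ be the electrical network on $V\cup\{\partial\}$ in which each edge of $G$ has conductance $\beta/2$, and each $v$ is joined to a new node $\partial$ with conductance $(1-\beta)d_v$. Its random walk teleports through $\partial$. Its Laplacian grounded at $\partial$ is $M$. Write $R(v,w)$ for effective resistance in $G_\beta$. The cover time $t_{\rm cov}$ of a network is the expected time for its walk to visit every node, from the worst starting node.

**Definition 2.** The *Gaussian free field* is $g\sim\mathcal N(0,M^{-1})$, extended by $g_\partial=0$. Put
$$\Gamma=\Gamma_G(S)=\Big(\mathbb E\max_{v\in S\cup\{\partial\}}g_v\Big)^2,\qquad \Gamma^\circ=\Big(\mathbb E\max_{v\in S}g_v\Big)^2.$$

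**Proposition 1 ([8, Theorem 1.9 and Theorem (MM)]).** *The cover time of a connected network is, up to universal constants, its total conductance times the squared expected maximum of its free field.*

The total conductance of $G_\beta$, summed over nodes, is $(4-3\beta)m$. Hence
$$\Gamma_G(S)\le\Gamma_G(V)\asymp t_{\rm cov}(G_\beta)/m.\tag{3}$$

**Proposition 2.** *Let $H=\mathbb E\max_{v\in S}|\xi_v|/d_v$ for independent $\xi_v\sim\mathrm{Lap}(1)$.*

1. *$H/(64\pi)\le\Gamma\le 2H/(1-\beta)$.*
2. *If $(1-\beta)|S|\ge1$, then $\Gamma\le4\Gamma^\circ$.*
3. *If $G$ is connected, then $\Gamma\lesssim\big(t_{\rm cov}(G)+\frac1{1-\beta}\big)/m$.*

### 3.2 Private Graph Diffusion with Closing Thresholds

For $y\in[0,1]^S$, define the convex function
$$F_G(y)=\min\{J_G(z):z\in\mathcal B,\ z_S=y\}.$$
The mechanism $\mathcal A^\star$ has three parts.

1. **Calibration.** Draw $\hat\Lambda=1/\Gamma+\mathrm{Lap}(8\pi/\epsilon)$. Let $K\ge 0$ be the largest integer with $4^K\le\max\{1,\epsilon\hat\Lambda\}$. Set
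$$r_k=4^{-k},\qquad \epsilon_k=2^{k-K-2}\epsilon,\qquad \tau_k=2r_{k-1}/\epsilon_k.$$
2. **Closing thresholds.** Start from $y_0=0$. For $k=1,\dots,K$, draw $y_k$ with density proportional to $e^{-F_G(y)/\tau_k}$ on the box
$$B_k=\{y\in[0,1]^S:\|y-y_{k-1}\|_\infty\le r_{k-1}\}.$$
3. **Output.** For $v\in S$, draw $\hat d_v=d_v+\mathrm{Lap}(8/\epsilon)$ and release $\hat x_v=\eta\,\hat d_v\,(y_K)_v$.

**Note on Noisy Diffusion.** For $S=V$, round $k$ samples the stationary law of a noisy thresholded diffusion. In that diffusion, a random node $v$ redraws its score from a Gaussian with mean $(b_v+\frac\beta2\sum_wA_{vw}y_w)/M_{vv}$ and variance $\tau_k/M_{vv}$, conditioned to lie between its current thresholds.

**Theorem 1 (Privacy and accuracy).** *For every $\epsilon>0$, the mechanism $\mathcal A^\star$ is $\epsilon$-DP. For every graph, seed, threshold and target set,*
$$\mathbb E\operatorname{err}(\mathcal A^\star(G),G)\ \lesssim\ \frac{\Gamma_G(S)}{\epsilon}\ \lesssim\ \frac{t_{\rm cov}(G_\beta)}{\epsilon\,m}.$$

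By Proposition 2(3), the error on a connected graph is $O(t_{\rm cov}(G)/(\epsilon m))$ for all $1-\beta\ge1/n$. This bound does not involve the contraction factor.

### 3.3 Proof Sketch of Theorem 1

**Proof Idea.** Suppose the scores are known to within $r$. On a box of that radius, one edge changes the energy by only $O(r)$ up to an additive constant, so temperature $r/\epsilon$ is private. A sample at that temperature has error about $\sqrt{r\Gamma/\epsilon}$. Iterating drives $r$ down to the fixed point $\Gamma/\epsilon$. Complete proofs are in Appendices B and D.

**Step 1: Bounding the Distortion.** The first lemma is where the degree-based threshold is essential.

**Lemma 3 (Distortion of the energy).** *For adjacent $G,G'$, the function $F_{G'}-F_G$ is $1$-Lipschitz on $([0,1]^S,\|\cdot\|_\infty)$.*

**Step 2: Calibrating Privately.** The right number of rounds depends on the private graph, but it is cheap to learn.

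**Lemma 4 (Sensitivity of $1/\Gamma$).** *If $G'$ is $G$ with one edge added, then $1/\Gamma_G\le1/\Gamma_{G'}\le1/\Gamma_G+2\pi$.*

**Step 3: Controlling the Thresholds.** Constraints can push a high-dimensional Gibbs sample far from the minimizer. The maximum principle limits this effect for diffusions, however many thresholds bind.

**Lemma 5 (Sampling between thresholds).** *Let $B\subseteq[0,1]^S$ be a box of positive volume containing $u_S$, and let $Y$ have density proportional to $e^{-F_G/\tau}$ on $B$. For all $t>0$,*
$$\Pr[\|Y-u_S\|_\infty>2t]\le3\Pr\Big[\sqrt\tau\max_{v\in S}g_v>t\Big].$$

### 3.4 Optimality, with Application to PPR

A mechanism can hard-code the answer for one graph, so a lower bound must concern a neighborhood of that graph. We use a local asymptotic formulation. Let $NG$ be $G$ with every edge repeated $N$ times, equipped with threshold $\eta/N$. Replication preserves the PPR vector, the scores and the cover time, and $\Gamma_{NG}=\Gamma_G/N$. Define
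$$\mathfrak R_{\epsilon,\delta}(N,T)=\inf_{\mathcal A}\ \max_{G'}\ \mathbb E\operatorname{err}(\mathcal A(G'),G').$$
Here $\mathcal A$ ranges over $(\epsilon,\delta)$-DP mechanisms, which may depend on $G$, and $G'$ ranges over graphs obtained from $NG$ by adding at most $T$ edges inside $S$.

**Theorem 2 (Local minimax error).** *Suppose that $p_v<\eta\bar u_vd_v$ for all $v$, and that $|S|\ge\max\{6,1/(1-\beta)\}$. Let $\omega>0$ be the third largest score on $S$ minus the third smallest. For every $\epsilon\in(0,1]$ there is $T$ such that, for all sufficiently large $N$,*
$$\omega^4\,\frac{\Gamma_{NG}(S)}{\epsilon}\ \lesssim\ \mathfrak R_{\epsilon,0}(N,T)\ \lesssim\ \frac{\Gamma_{NG}(S)}{\epsilon}.$$
*Moreover, $\mathfrak R_{\epsilon,\delta}(N,T)\gtrsim\omega^2\,\Gamma_{NG}(S)/(\epsilon\log|S|)$ whenever $\delta\le\epsilon/(16e^8)$.*

In particular, for $S=V$ and $\omega\gtrsim1$,
$$\mathfrak R_{\epsilon,0}(N,T)\asymp\frac{t_{\rm cov}(G_\beta)}{\epsilon\cdot Nm}.$$
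The threshold does not bind on the hard instances, so the lower bounds apply to ordinary PPR. These instances also share one degree sequence, so public degrees would not help. Appendix C transfers the lower bounds to simple graphs.

The main step shows that any noise which hides unit electrical currents must be large.

**Lemma 6 (Denoising bound).** *Let $\Sigma=(M^{-1})_{SS}$. Let $\phi_i\in\mathbb R^S$ be finitely many vectors with $\|\phi_i\|_1\le2$, such that every $e_v-e_w$ with $v,w\in S$ equals $\sum_ia_i\phi_i$ for some coefficients with $\sum_i|a_i|\le\kappa$. Suppose a random vector $Z$ satisfies $\Pr[Z\pm\Sigma\phi_i\in O]\le e^{\epsilon'}\Pr[Z\in O]$ for all $i$, both signs and all $O$. Then*
$$\mathbb E\|Z\|_\infty\ge\frac{\Gamma^\circ}{\kappa\epsilon'\,\big(4+\kappa(1+e^{\epsilon'})\big)}.$$

## 4 Comparison with Existing Mechanisms

**Output perturbation.** In our notation, the mechanism of [2] adds Laplace noise of scale $\asymp\eta/((1-\beta)\epsilon)$ to each coordinate. Its error is therefore $\asymp H/((1-\beta)\epsilon)$. By Proposition 2(1), Theorem 1 matches or improves this on every graph, up to a universal constant.

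**Noisy iterates.** After at least $1/(1-\beta)$ steps, the bound in [1, Theorem 1] is at least a constant times $1/(1-\beta)$ one-step Rényi losses. For pure DP it calls for the same order of noise as [2]. At a fixed Rényi order and budget, it calls for a noise scale growing at least like $(1-\beta)^{-1/2}$, as does the accounting of [7].

**Expanders.** A $d$-regular graph with constant spectral gap has cover time $O(n\log n)$ [21]. For $1-\beta\ge1/n$, the errors under pure DP are as follows.

| Mechanism | Error |
|---|---|
| Output perturbation [2] | $\Theta\big(\frac{\log n}{(1-\beta)\epsilon d}\big)$ |
| Noisy iterates, calibrated by [1, Theorem 1] | $\Omega\big(\frac{\log n}{(1-\beta)\epsilon d}\big)$ |
| Theorem 1 | $O\big(\frac{\log n}{\epsilon d}\big)$ |

## 5 Conclusion

The error of a thresholded diffusion under pure edge privacy is governed by the cover time per edge. One mechanism attains this rate on all graphs, and it is locally optimal in the sense of Theorem 2.

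**Limitations.** The lower bound is asymptotic in the edge multiplicity, and it matches only when the scores have constant spread. Under approximate DP a factor of $\log|S|$ remains between the bounds. Theorem 1 assumes exact evaluation of $\Gamma$ and exact sampling from log-concave densities on boxes, and we have not analyzed running time. Its constants are large and we ran no experiments. The gain over [1, 2] arises for small teleport probabilities, and we claim none at a value such as $\beta=0.8$.

# Appendix

## A Preliminaries

We use the following standard results. The symbols $\wedge$ and $\vee$ denote coordinatewise minimum and maximum.

**Lemma A.1 (Gaussian vectors [22]).** *Let $X,X'$ be centered Gaussian vectors in $\mathbb R^k$, and let $\sigma^2=\max_i\mathbb EX_i^2$.*

1. *(Sudakov–Fernique) If $\mathbb E(X_i-X_j)^2\le\mathbb E(X'_i-X'_j)^2$ for all $i,j$, then $\mathbb E\max X\le\mathbb E\max X'$.*
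2. *$\Pr[\max X>\mathbb E\max X+t]\le e^{-t^2/(2\sigma^2)}$ for $t\ge0$, and $\mathbb E\max X\le\sigma\sqrt{2\log k}$.*
3. *If $\operatorname{Cov}X\preceq\operatorname{Cov}X'$, then $\mathbb E\psi(X)\le\mathbb E\psi(X')$ for convex $\psi$.*

**Lemma A.2 (Networks [23]).** *For $h:V\cup\{\partial\}\to\mathbb R$, let*
$$\mathcal E(h)=\tfrac\beta2\sum_{vw\in E(G)}(h_v-h_w)^2+(1-\beta)\sum_vd_v(h_v-h_\partial)^2.$$
*Then $R(v,w)=\mathbb E(g_v-g_w)^2$, and $1/R(v,w)=\min\{\mathcal E(h):h_v=1,\ h_w=0\}$ for $v\ne w$. A minimizer of $\mathcal E$ with prescribed values on a nonempty set lies between the smallest and largest prescribed values.*

**Lemma A.3 (Holley–Preston inequality [24, 25]).** *If probability densities $\rho,\rho'$ on $\mathbb R^k$ satisfy $\rho(y)\rho'(y')\le\rho(y\wedge y')\rho'(y\vee y')$ for all $y,y'$, then every increasing event is at least as likely under $\rho'$ as under $\rho$.*

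Since $\mathbb E\max\{g_v,g_w\}=\sqrt{R(v,w)/(2\pi)}$, we have
$$R(v,w)\le2\pi\Gamma\quad\text{on }S\cup\{\partial\},\qquad R(v,w)\le2\pi\Gamma^\circ\quad\text{on }S.\tag{4}$$
It follows that
$$\Pr\Big[\max_{v\in S}g_v>t\Big]\le2e^{-t^2/(16\pi\Gamma)}\qquad(t\ge0).\tag{5}$$
For $t\ge2\sqrt\Gamma$, this is Lemma A.1(2) with $\sigma^2\le2\pi\Gamma$. For smaller $t$, the right side exceeds $1$.

**Proof of Proposition 2.** (1) Let $\gamma_v,\gamma'_v$ be independent standard Gaussians, and put $H'=\mathbb E\max_S\gamma_v^2/d_v$. Since $|\xi_v|$ has the law of $(\gamma_v^2+\gamma_v'^2)/2$, we have $H\le H'\le2H$. Since $(1-\beta)D\preceq M\preceq D$, Lemma A.1(3) gives
$$H'\le\mathbb E\max_Sg_v^2\le H'/(1-\beta).$$
Finally, $\Gamma\le\mathbb E\max_Sg_v^2\le64\pi\Gamma$, by Jensen's inequality and by integrating (5) for $g$ and $-g$.

(2) Let $\operatorname{vol}(S)=\sum_Sd_v$ and $\bar g=\sum_Sd_vg_v/\operatorname{vol}(S)$. Then $\bar g\le\max_Sg$, and $\operatorname{Var}\bar g\le1/((1-\beta)\operatorname{vol}(S))$ because $M\succeq(1-\beta)D$. Taking expectations in $\max\{\max_Sg,0\}\le\max_Sg+\max\{-\bar g,0\}$ gives
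$$\sqrt\Gamma\le\sqrt{\Gamma^\circ}+\big(2\pi(1-\beta)\operatorname{vol}(S)\big)^{-1/2}.\tag{6}$$
Let $v$ have the least degree in $S$. The hypothesis gives $(1-\beta)\operatorname{vol}(S)\ge d_v$ and $|S|\ge2$. For any other $w\in S$, the test function $\mathbf 1_{\{v\}}$ shows that $R(v,w)\ge1/d_v$. By (4), the last term of (6) is at most $\sqrt{\Gamma^\circ}$.

(3) Apply (6) with $V$ in place of $S$. Between nodes of $V$, resistances in $G_\beta$ are at most $2/\beta\le4$ times those in $G$. Lemma A.1(1) and Proposition 1 then give $\Gamma^\circ\lesssim t_{\rm cov}(G)/m$. ∎

## B Privacy and Accuracy Guarantees: Proof of Theorem 1

**Step 1: Privacy.** Calibration is $(\epsilon/4)$-DP by Lemma 4. The noisy degrees are $(\epsilon/4)$-DP because the degree vector has $\ell_1$ sensitivity $2$.

Given the earlier outputs, $B_k$ and $\tau_k$ are fixed. By Lemma 3, the values of $F_{G'}-F_G$ on $B_k$ lie in an interval of length $2r_{k-1}$. The ratio of the two densities of $y_k$ is $e^{-(F_{G'}-F_G)/\tau_k}$ divided by an average of the same function, so it lies in $[e^{-\epsilon_k},e^{\epsilon_k}]$. Since $\sum_k\epsilon_k\le\epsilon/2$ for every $K$, adaptive composition gives $\epsilon$-DP.

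**Step 2: Calibration.** Put $\varrho=\Gamma/\epsilon$. We show that $\mathbb E\|y_K-u_S\|_\infty\lesssim\varrho$. This norm never exceeds $1$, so we may assume $\varrho<1/2$.

The event $|\hat\Lambda-1/\Gamma|>1/(2\Gamma)$ has probability $e^{-1/(16\pi\varrho)}\le16\pi\varrho$ and so contributes $O(\varrho)$. Condition on a value of $\hat\Lambda$ outside this event. Then $1<1/(2\varrho)\le\epsilon\hat\Lambda\le3/(2\varrho)$, and therefore
$$2\varrho/3\le r_K\le8\varrho.$$

**Step 3: The rounds.** Say that round $k$ *fails* if $\|y_k-u_S\|_\infty>r_k$. If no earlier round fails, then $u_S\in B_k$. With $j=K-k$,
$$\frac{(r_k/2)^2}{\tau_k}=\frac{r_k\epsilon_k}{32}=\frac{2^jr_K\epsilon}{128}\ge\frac{2^j\Gamma}{192}.$$
By Lemma 5 and (5), round $k$ is the first to fail with probability at most $6e^{-2^j/(3072\pi)}$. In that case
$$\|y_K-u_S\|_\infty\le r_{k-1}+\sum_{i\ge k}r_{i-1}\le10\cdot4^jr_K.$$
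If no round fails, the error is at most $r_K$. The conditional expected error is thus at most
$$r_K\Big(1+60\sum_{j\ge0}4^je^{-2^j/(3072\pi)}\Big)\lesssim\varrho.$$

**Step 4: The output.** Since $y_K\in[0,1]^S$,
$$\operatorname{err}(\hat x,G)\le\|y_K-u_S\|_\infty+\max_{v\in S}|\hat d_v-d_v|/d_v.$$
The last term has expectation $8H/\epsilon\lesssim\varrho$ by Proposition 2(1). The cover-time bound follows from (3). ∎

## C Local Optimality: Proof of Theorem 2

The upper bound follows from Theorem 1, because adding edges does not increase $\Gamma$ (Lemma 4). Below, $M,b,u,\Sigma$ and $\Gamma^\circ$ refer to $G$. The threshold does not bind, so $Mu=b$.

**Step 1: Switches.** Let $I$ be the set of ordered quadruples $i=(v,w,a,a')$ of distinct nodes of $S$. With $\chi=e_v-e_w$ and $\zeta=e_a-e_{a'}$, put
$$Q_i=\chi\zeta^\top+\zeta\chi^\top,\qquad [\chi,\zeta]=Q_iu=(\zeta^\top u)\chi+(\chi^\top u)\zeta,\qquad\phi_i=\tfrac\beta2[\chi,\zeta].$$
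Each $\phi_i$ is supported on $S$ and has $\|\phi_i\|_1\le2$.

Match the three highest-scoring nodes of $S$ with the three lowest. This gives difference vectors $\zeta_1,\zeta_2,\zeta_3$ with disjoint supports and $\omega_k:=\zeta_k^\top u\ge\omega$. For $j\ne k$,
$$\frac{\zeta_j}{\omega_j}+\frac{\zeta_k}{\omega_k}=\frac{[\zeta_j,\zeta_k]}{\omega_j\omega_k}.$$
Solving these three equations writes each $\zeta_k/\omega_k$ as a combination of brackets, with absolute coefficients summing to at most $3/(2\omega^2)$. Any $\chi=e_v-e_w$ has support disjoint from some $\zeta_k$, and then
$$\chi=\frac{[\chi,\zeta_k]}{\omega_k}-(\chi^\top u)\frac{\zeta_k}{\omega_k}.$$
Since $|\chi^\top u|\le1$, $\omega\le1$ and $2/\beta\le4$, the vectors $\phi_i$ satisfy the hypothesis of Lemma 6 with $\kappa=10/\omega^2$.

**Step 2: Hard instances.** Fix an integer $\ell\ge1/\epsilon$. For $\theta\in\{-\ell,\dots,\ell\}^I$, form $G_\theta$ from $NG$ as follows. For each $i=(v,w,a,a')$, add $\ell+\theta_i$ copies of the edges $va$ and $wa'$, and $\ell-\theta_i$ copies of $va'$ and $wa$. This adds $T=4\ell|I|$ edges. The degrees do not depend on $\theta$, and changing one $\theta_i$ by one changes four edges.

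The matrices of these graphs satisfy $M_\theta=M_0-\frac\beta2\sum_i\theta_iQ_i$, and $M_0/N\to M$ as $N\to\infty$. The normalized PPR vectors $u_\theta=M_\theta^{-1}Nb$ are nonnegative and converge to $u$. Hence for large $N$ no threshold binds, and $u_\theta$ is the score vector of $G_\theta$. From $M_0(u_\theta-u_0)=\frac\beta2\sum_i\theta_iQ_iu_\theta$ we get
$$N(u_\theta-u_0)_S\ \longrightarrow\ \sum_i\theta_i\Sigma\phi_i,\tag{7}$$
uniformly over the finitely many $\theta$.

**Step 3: Reduction to additive noise.** Let $\mathcal A$ be $\epsilon$-DP with expected error at most $\mathfrak e$ on every $G_\theta$. Dividing its output by $\eta/N$ times the common degrees gives an estimate $\hat u(\theta)$ of $(u_\theta)_S$.

Draw independent integers $\theta_i$ with $\Pr[\theta_i=j]\propto e^{-\epsilon|j|}$, and let $\bar\theta$ be their clipping to $[-\ell,\ell]$. Set
$$Z=N\big(\hat u(\bar\theta)-(u_0)_S\big)-\sum_i\theta_i\Sigma\phi_i.$$
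Replacing $\theta$ by $\theta\mp e_i$ changes its probability by a factor of at most $e^\epsilon$. It changes the law of $\hat u(\bar\theta)$ by a factor of at most $e^{4\epsilon}$. Summing over $\theta$ gives
$$\Pr[Z\pm\Sigma\phi_i\in O]\le e^{5\epsilon}\Pr[Z\in O].$$
As $\epsilon\le1$, Lemma 6 yields $\mathbb E\|Z\|_\infty\ge c\,\omega^4\Gamma^\circ/\epsilon$ for a universal $c>0$. On the other hand, (7) gives
$$\mathbb E\|Z\|_\infty\le N\mathfrak e+\sum_i\|\Sigma\phi_i\|_\infty\,\mathbb E|\theta_i-\bar\theta_i|+o(1),$$
where the $o(1)$ term does not depend on $\mathcal A$. Choose $\ell$, and then $N$, so large that each of the last two terms is at most $c\,\omega^4\Gamma^\circ/(4\epsilon)$. Then $\mathfrak e\gtrsim\omega^4\Gamma^\circ/(N\epsilon)$. Proposition 2(2) gives $\Gamma^\circ/N\ge\Gamma_{NG}/4$, which proves the bound for pure DP.

**Step 4: Approximate DP.** Let $v,w\in S$ maximize $R(v,w)$, call this value $R_S$, and let $\chi=e_v-e_w$. By Step 1,
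$$R_S=\chi^\top\Sigma\chi\le2\kappa\max_i\|\Sigma\phi_i\|_\infty.$$
Take a maximizing $i$ and $\theta=\lceil1/\epsilon\rceil e_i$. By (7), for large $N$,
$$\Delta:=\|(u_\theta-u_0)_S\|_\infty\ge R_S/(4\kappa\epsilon N).$$
The graphs $G_0$ and $G_\theta$ differ in at most $8/\epsilon$ edges. Let $q_0$ and $q_\theta$ be the probabilities of error at least $\Delta/2$ on them. Group privacy and the bound on $\delta$ give $1-q_0\le e^8q_\theta+\frac12$. So one of the two expected errors is $\gtrsim\Delta$. Finally, Lemma A.1(2) applied to $(g_a-g_v)_{a\in S}$ gives $\Gamma^\circ\le2R_S\log|S|$, and Proposition 2(2) completes the proof. ∎

**Simple graphs.** In the non-personalized setting, the lower bounds transfer to simple graphs by subdividing every edge of $G_\theta$. Run the diffusion on the subdivided graph with the parameter $\tilde\beta$ defined by $\beta=(\tilde\beta/(2-\tilde\beta))^2$. Eliminating the midpoints leaves the Schur complement $(1-\tilde\beta/2)M_\theta$. After rescaling the threshold, the scores on $V$ are therefore unchanged, and $\Gamma(S)$ changes by a factor of at most $2$. Each midpoint's score is at most the average of its neighbors' scores, so no threshold binds. A unit change of $\theta_i$ reattaches two midpoints, which again changes four edges. Steps 3 and 4 then apply as written.

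## D Proof of Lemmas

### D.1 Proof of Lemma 3

Let $G'$ be $G$ plus the edge $aa'$. Then $J_{G'}=J_G+j$, where
$$j(z)=\tfrac12(1-\tfrac\beta2)(z_a^2+z_{a'}^2)-\tfrac\beta2z_az_{a'}.$$
The convex function $\|\nabla j\|_1$ takes the values $0,1,1,2(1-\beta)$ at the corners of $[0,1]^2$. Hence $j$ is $1$-Lipschitz on $\mathcal B$ in $\ell_\infty$.

Fix $y,y'$ and put $r=\|y-y'\|_\infty$. Let $z$ attain $F_G(y)$ and let $z'$ attain $F_{G'}(y')$. Let $h$ be the clipping of $z'-z$ to $[-r,r]$, and let $h'=z'-z-h$. The vectors $z+h$ and $z'-h$ lie coordinatewise between $z$ and $z'$, so they belong to $\mathcal B$. Their restrictions to $S$ are $y'$ and $y$, respectively.

Both $h_v$ and $h'_v$ are nondecreasing functions of $z'_v-z_v$ that vanish at zero. Therefore
$$h^\top Mh'=\tfrac\beta2\sum_{vw\in E(G)}(h_v-h_w)(h'_v-h'_w)+(1-\beta)\sum_vd_vh_vh'_v\ge0.$$
Expanding the quadratic gives $J_G(z+h)+J_G(z'-h)=J_G(z)+J_G(z')-h^\top Mh'$. Consequently,
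$$\begin{aligned}F_G(y')+F_{G'}(y)&\le J_G(z+h)+J_G(z'-h)+j(z'-h)\\&\le J_G(z)+J_G(z')+j(z')+r\\&=F_G(y)+F_{G'}(y')+r.\end{aligned}$$
Exchanging $y$ and $y'$ completes the proof. ∎

### D.2 Proof of Lemma 4

Adding the edge $aa'$ increases $\mathcal E(h)$ by
$$\tfrac\beta2(h_a-h_{a'})^2+(1-\beta)\big[(h_a-h_\partial)^2+(h_{a'}-h_\partial)^2\big].$$
For $h$ with values in $[0,1]$, this convex expression is at most $\max\{1-\beta/2,\,2(1-\beta)\}\le1$. By Lemma A.2, the new resistances satisfy $1/R\le1/R'\le1/R+1$. With (4), this gives
$$\frac{R(v,w)}{1+2\pi\Gamma_G}\le R'(v,w)\le R(v,w)\qquad\text{for }v,w\in S\cup\{\partial\}.$$
Lemma A.1(1) yields $\Gamma_G/(1+2\pi\Gamma_G)\le\Gamma_{G'}\le\Gamma_G$. Taking reciprocals proves the lemma. ∎

### D.3 Proof of Lemma 5

For each $v\in V$, let $I_v$ be the side of $B$ if $v\in S$, and $[0,\bar u_v]$ otherwise. Put $\psi_v(a)=a\,[\nabla J_G(u)]_v$ if $u_v+a\in I_v$, and $\psi_v(a)=\infty$ otherwise. By (2) and the assumption $u_S\in B$, each $\psi_v$ is convex and minimized at $0$. Hence
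$$\psi_v(a\wedge a')\le\psi_v(a)\qquad\text{whenever }a'\ge0.\tag{8}$$

Expanding $J_G$ around $u$ shows that $Y-u_S$ has density proportional to $e^{-\Phi/\tau}$, where
$$\Phi(y)=\min\Big\{\tfrac12\mathcal E(z)+\sum_v\psi_v(z_v):z_S=y,\ z_\partial=0\Big\}.$$
Let $Y'$ be $t\mathbf 1+\sqrt\tau g_S$ conditioned to be nonnegative. Its density is proportional to $e^{-\Phi'/\tau}$, where
$$\Phi'(y')=\min\big\{\tfrac12\mathcal E(z'):z'_S=y',\ z'_\partial=t\big\}\quad\text{for }y'\ge0,$$
and $\Phi'=\infty$ elsewhere.

Take $y,y'$ with $\Phi(y)$ and $\Phi'(y')$ finite, and let $z,z'$ be the minimizers. Lemma A.2 gives $z'\ge0$ at every node. Edge by edge,
$$\mathcal E(z\wedge z')+\mathcal E(z\vee z')\le\mathcal E(z)+\mathcal E(z').$$
The vectors $z\wedge z'$ and $z\vee z'$ take the values $0$ and $t$ at $\partial$, and $y\vee y'\ge0$. Together with (8), this gives
$$\Phi(y\wedge y')+\Phi'(y\vee y')\le\Phi(y)+\Phi'(y').$$

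Write $q=\Pr[\sqrt\tau\max_Sg>t]$. By symmetry of $g$, the event on which $Y'$ is conditioned has probability $1-q$. Lemma A.3 now gives
$$\Pr\Big[\max_{v\in S}(Y_v-u_v)>2t\Big]\le\Pr\Big[\max_{v\in S}Y'_v>2t\Big]\le\frac q{1-q}.$$
The functions $a\mapsto\psi_v(-a)$ are also convex and minimized at $0$, so the same bound holds for $u_S-Y$. The lemma follows from $\min\{1,2q/(1-q)\}\le3q$. ∎

### D.4 Proof of Lemma 6

We may assume $Z$ is integrable. Let $X\sim\mathcal N(0,\tau\Sigma)$ be independent of $Z$, with $\tau$ chosen below. Put
$$Y=Z+X,\qquad\mu(y)=\mathbb E[X\mid Y=y],\qquad\nu=\max_i\phi_i^\top\Sigma\phi_i.$$
The hypothesis on $Z$ is preserved by convolution, so the density $\rho$ of $Y$ satisfies $\rho(y\mp\Sigma\phi_i)\le e^{\epsilon'}\rho(y)$. The form of the Gaussian density gives
$$\frac{\rho(y\mp\Sigma\phi_i)}{\rho(y)}=\mathbb E\Big[\exp\Big(\pm\frac{\phi_i^\top X}{\tau}-\frac{\phi_i^\top\Sigma\phi_i}{2\tau}\Big)\,\Big|\,Y=y\Big].$$
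By Jensen's inequality, $|\phi_i^\top\mu(y)|\le\epsilon'\tau+\nu/2$ for every $i$ and $y$. Write $\operatorname{osc}(h)=\max_{v,w\in S}(h_v-h_w)$. The hypothesis on the $\phi_i$ then gives
$$\operatorname{osc}(\mu(y))\le\kappa(\epsilon'\tau+\nu/2).$$

Since $Y=\mu(Y)+\mathbb E[Z\mid Y]$, we have $X=\mu(Y)+\mathbb E[Z\mid Y]-Z$. Apply the seminorm $\operatorname{osc}\le2\|\cdot\|_\infty$ and take expectations:
$$2\sqrt{\tau\Gamma^\circ}=\mathbb E\operatorname{osc}(X)\le\kappa\epsilon'\tau+\kappa\nu/2+4\,\mathbb E\|Z\|_\infty.$$
The choice $\sqrt\tau=\sqrt{\Gamma^\circ}/(\kappa\epsilon')$ yields
$$\frac{\Gamma^\circ}{\kappa\epsilon'}\le\frac{\kappa\nu}2+4\,\mathbb E\|Z\|_\infty.\tag{9}$$

It remains to bound $\nu$. For an index $i$ attaining it,
$$\nu\le\mathbb E|\phi_i^\top Z|+\mathbb E|\phi_i^\top(Z+\Sigma\phi_i)|\le(1+e^{\epsilon'})\,\mathbb E|\phi_i^\top Z|\le2(1+e^{\epsilon'})\,\mathbb E\|Z\|_\infty.$$
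Substituting this into (9) proves the lemma. ∎
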